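# How JEPA Selects Feedback Loops: The Implicit Bias of Depth with a Nonlinear Predictor

Claude

*Autonomous unpublished manuscript*

## Abstract

A Joint Embedding Predictive Architecture (JEPA) with an $L$-layer linear encoder and a linear predictor gives amplitude $\rho^L$ to a feature with regression coefficient $\rho$. This law, due to Littwin et al., suggests that depth selects predictable features. We show that depth selects by a different criterion once the predictor is nonlinear. We train a deep linear encoder and a polynomial predictor jointly, by gradient flow against a periodically refreshed teacher, with no diagonality, Gaussianity or realizability assumption. For nondegenerate data, a small initialization and a fast predictor, the encoder keeps a feature *if and only if it influences a nonlinear feedback loop* of the data's regression map. The amplitude of such a feature is bounded below uniformly in depth, however noisy the feature is. All other features decay exponentially in depth, including nonlinear and perfectly predictable ones. By contrast, a Masked AutoEncoder (MAE) with the same architecture stays well conditioned at all depths when the linear part of the regression map is invertible.

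## 1 Introduction

A self-supervised model predicts a view $y$ of the data from another view $x$. An MAE [2] predicts $y$ itself. A JEPA [3, 4, 5] predicts the embedding of $y$ under a copy of its own encoder, and so has a say in its own target. Since many encoders solve the task they set themselves, training dynamics decide which features are kept.

**The linear law.** Littwin et al. [1] solved these dynamics for deep linear encoders, linear predictors and diagonal covariances. A feature with regression coefficient $\rho$ ends with amplitude $\rho^{L}$ under JEPA and $\rho^{L/(L+1)}$ under MAE. This explains how latent prediction can avoid noise. It also implies that a very deep JEPA keeps only its slowest feature, in line with the observed attraction of JEPAs to static backgrounds [6, 7]. They left general covariances and nonlinear models open.

**Nonlinear predictors.** The law $\rho^L$ relies on a special property of linear maps: shrinking a feature does not change the weight needed to predict it. If a feature with quadratic dynamics is shrunk by a factor $w$, the predictor needs a weight of order $1/w$. Gradient flow ties predictor weights to encoder weights, so nonlinear dynamics resist compression. The resistance disappears if the output of the nonlinearity is compressed even more than its input. An MAE cannot do this, because its target is fixed. A JEPA can do it along a feedforward chain, but not around a loop.

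We turn this observation into a classification. Our contributions are:

1. We define a *feedforward subspace* $\mathcal F$ for general data. We prove that depth erases $\mathcal F$ exponentially and, under a generic condition, preserves every direction outside it (Theorem 4.4). The result is global and extends to finite samples.
2. We find the exact amplitudes of decoupled features. The two laws of [1] are the degree-one case (Theorem 4.6). We also prove that MAE makes no comparable selection (Theorem 4.7).
3. For latent variables interacting on a graph and observed through any invertible linear mixing, we show that the variables kept are exactly the ancestors of cycles containing a nonlinear edge (Theorem 5.1).

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. A polynomial map on $\mathbb R^d$ of degree at most $K$ is written $p(x)=\sum_{k=0}^Kp_k(x,\dots,x)$, with $p_k$ symmetric and $k$-linear. We set $\|p\|_F^2=\sum_k\|p_k\|_F^2$, and write $p_k(x,\cdot)$ for the tensor obtained by fixing one argument.

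**Model.** The encoder is $W=W^L\cdots W^1$ with $W^a\in\mathbb R^{d\times d}$, so there is no bottleneck. The predictor is $g(z)=\sum_{k=0}^KV_k(z,\dots,z)$ with $K\ge2$. Given a teacher matrix $T$, all weights follow

$$
\dot W^a=-\nabla_{W^a}\mathcal L,\qquad \dot V_k=-\eta\nabla_{V_k}\mathcal L,\qquad \mathcal L=\tfrac12\mathbb E|g(Wx)-Ty|^2. \tag{1}
$$

Here $\eta>0$ is the predictor's learning rate, and no gradient passes through $T$. The predictor is thus a kernel machine with kernel $\sum_{k\le K}(z\cdot z')^k$.

**Teachers.** MAE uses $T=I$. For JEPA, our main object is the *periodic teacher*, a form of the multi-step alternation in [4]. Training runs in rounds of length $\Delta$. Round $n$ uses $T=W_{n-1}$, where $W_n$ is the encoder after round $n$ and $W_0$ is the initial encoder. The student is never reinitialized, and $\Delta=\infty$ means that each round runs to convergence. We also consider the stop-gradient teacher $T=W(t)$ and exponential moving average (EMA) teachers.

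**Regression map.** Let $m$ be the polynomial map of degree at most $K$ that minimizes $\mathbb E|y-m(x)|^2$. It need not equal $\mathbb E[y\mid x]$. Let $R=m_1$ be its linear part and $\varrho$ the spectral radius of $R$. The eigenvalues of $R$ play the role of the regression coefficients in [1].

**Feedforward subspace.** Put $\mathcal F_0=\{0\}$ and

$$
\mathcal F_i=\{\xi:\ m_k(R^t\xi,x_2,\dots,x_k)\in\mathcal F_{i-1}\ \text{ for all } t\ge0,\ k\ge2,\ x_2,\dots,x_k\}.
$$

Thus $\mathcal F_1$ consists of the directions that never reach a nonlinearity. Directions in $\mathcal F_2$ reach only nonlinearities whose output lies in $\mathcal F_1$, and so on. These subspaces are $R$-invariant and increasing, and they are constant from $i=d$ on.

Let $\mathcal F=\mathcal F_d$, and let $P$ be the orthogonal projection onto $\mathcal F^\perp$. Then $Pm_k(x_1,\dots,x_k)$ depends only on $Px_1,\dots,Px_k$. A direction outside $\mathcal F$ has an influence that passes through arbitrarily many nonlinearities in succession. This is the coordinate-free meaning of "influences a nonlinear feedback loop".

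## 3 The Implicit Bias of a Nonlinear Predictor

One scalar feature, trained with the plain stop-gradient teacher, already shows the effect. Use the predictor $V_1z+V_2z^2$, started at zero, and start every encoder layer at $\sqrt\delta$, where $0<\delta<1$. Suppose that $\mathbb Ex^3=0$, $0<\mathbb Ex^4<\infty$ and $\mathbb Ey^2<\infty$. Put $\rho=\mathbb E[xy]/\mathbb Ex^2$ and $\kappa=\mathbb E[x^2y]/\mathbb Ex^4$.

**Proposition 3.1.** *The encoder converges to the unique $w>0$ satisfying $\eta(w^{2/L}-\delta)=\rho^2+2\kappa^2/w^2$.*

Take $\eta=1$, $\delta\to0$, a standard Gaussian $x$, and $y$ of unit variance.

1. **Distribution 1:** $y=0.9x+\text{noise}$. Here $x$ explains 81% of the variance of $y$, and $w=0.9^L$.
2. **Distribution 2:** $y=0.15(x^2-1)+\text{noise}$. Here $x$ explains 4.5% of the variance and $\rho=0$, but $w=(0.1\sqrt2)^{L/(L+1)}$.

At $L=50$ the amplitudes are about $0.005$ and $0.15$. Depth removes the predictable feature and keeps the noisy one. We now turn to general data, where features interact and the equations do not decouple.

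## 4 Dynamical Analysis

**Assumption 4.1.**

1. $\mathbb E|x|^{2K}+\mathbb E|y|^2<\infty$, and no nonzero polynomial of degree at most $K$ vanishes almost surely at $x$.
2. $W^a(0)=\alpha O^a$, $V_1(0)=vO^0$ and $V_k(0)=0$ for $k\neq1$. The $O^a$ are arbitrary orthogonal matrices, $0<\alpha\le1$, and $\delta:=\alpha^2-v^2/\eta$ lies in $(0,1)$.

This assumption is in force from now on. Part 1 gives a $\lambda>0$ with $\mathbb E|p(x)|^2\ge\lambda\|p\|_F^2$ for every $p$ of degree at most $K$. Part 2 allows both small encoders and identity encoders. The initialization in [1] is the boundary case $\delta=0$.

Positive constants $c,C$ may change from line to line. They depend on the data distribution and on $K,\alpha,v,\eta$, but **never on $L$, $n$, $\Delta$ or the $O^a$**.

Define the symmetric matrix $\Gamma(g)$ by

$$
z^\top\Gamma(g)z=\sum_{k\ge1}k\,\|V_k(z,\cdot)\|_F^2 .
$$

**Theorem 4.2 (Balance and convergence).** *For any teacher, at all times,*

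$$
(WW^\top)^{1/L}=\delta I+\Gamma(g)/\eta. \tag{2}
$$

*For a fixed teacher, the weights converge, and the excess loss $\mathcal E=\frac12\mathbb E|g(Wx)-Tm(x)|^2$ satisfies $\mathcal E(t)\le\mathcal E(0)\exp(-2\eta\lambda\delta^{KL}t)$.*

All proofs are in the appendices.

### 4.1 Feature Selection

If $x\notin\mathcal F$, then $m_k(R^tx,x_2,\dots,x_k)\notin\mathcal F$ for some $t\geq0$, $k\ge2$ and $x_2,\dots,x_k$. Our first condition asks that the arguments can be taken equal.

**Definition 4.3.** The map $m$ is *nondegenerate* if for every $x\notin\mathcal F$ there are $t\ge0$ and $k\ge2$ with $m_k(R^tx,\dots,R^tx)\notin\mathcal F$.

Let $E_0(x)=\mathbb Rx$, and let $E_{t+1}(x)$ be the span of all $m_k(x_1,\dots,x_k)$ with $k\ge1$ and $x_i\in E_t(x)$. The map $m$ is *primitive* if there is a $D$ such that $E_D(x)+\mathcal F=\mathbb R^d$ for every $x\notin\mathcal F$.

Both conditions are generic (Section 5). Primitivity is needed only for part (d) of the main theorem.

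**Theorem 4.4 (JEPA keeps the feedback loops).** *There is a $\gamma_0>0$, depending only on $d$ and $K$, for which the following holds. Train with the periodic teacher at any depth $L\ge1$ and any period $\Delta\in[CL\delta^{-KL},\infty]$. Then, for all $n\ge CL^2$:*

**(a) Linear features.** *If $\xi$ is a unit eigenvector of $R|_{\mathcal F_1}$, possibly complex, with eigenvalue $\rho$, then*
$$|W_n\xi|\le2\,(\delta+|\rho|^2/\eta)^{L/2}.$$
*If $r$ exceeds the spectral radius of $R|_{\mathcal F_1}$, then $|W_n\xi|\le C_r(\delta+r^2/\eta)^{L/2}|\xi|$ for all $\xi\in\mathcal F_1$.*

**(b) Feedforward features are erased.** *If $\delta+\varrho^2/\eta<\gamma_0$, then*
$$|W_n\xi|\le C\,4^{-L}|\xi|\qquad\text{for all }\xi\in\mathcal F.$$

**(c) Feedback features are kept.** *If $m$ is nondegenerate, then*
$$|W_nx|\ge c\,|Px|\qquad\text{for all }x\in\mathbb R^d.$$

**(d) No kept feature dominates.** *If $\delta+\varrho^2/\eta<\gamma_0$ and $m$ is nondegenerate and primitive, then*
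$$c\,|Px|\le|W_nx|\le C\,|Px|+C\,4^{-L}|x|\qquad\text{for all }x\in\mathbb R^d.$$

Parts (b) and (c) form the classification: the directions whose amplitude vanishes with depth are exactly those of $\mathcal F$. The condition in (b) does not restrict the data, since a small $\delta$ and a large $\eta$ always meet it. Parts (a) and (c) do not need it.

Under (d), exactly $d-\dim\mathcal F$ singular values are of order one and the rest are exponentially small. The model finds this dimension without being given it. The bounds hold at every late round, whether or not the sequence $W_n$ converges.

**Corollary 4.5 (Finite samples and other teachers).** *Statements (a)–(d) also hold in two further cases.*

1. *With probability at least $1-p$, when (1) uses $N\ge C^L/p$ independent pairs and $\mathbb E|x|^{4K}+\mathbb E|y|^4<\infty$. Here $m$ and $\mathcal F$ are still those of the population.*
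2. *For the limiting encoder of any convergent run with a stop-gradient or EMA teacher. Equilibria of these dynamics that satisfy (2) always exist.*

For fixed data and hyperparameters, training time and sample size are therefore polynomial in the attenuation factor $4^L$.

### 4.2 Comparing Learned Amplitudes: JEPA vs. MAE

When the regression map decouples, the amplitudes can be computed exactly. The coordinates of $x$ may still be dependent.

**Theorem 4.6 (Exact amplitudes).** *Suppose $m(x)_i=\sum_kc_{ik}x_i^k$ and $\Delta=\infty$. Then $W_n^\top W_n$ converges to $\operatorname{diag}(w_i^2)$, and the MAE limit has the same form. The amplitude $w_i$ is the unique positive root of*

$$
\text{JEPA: }\ \eta(w^{2/L}-\delta)=\sum_{k\ge1}kc_{ik}^2\,w^{2-2k},\qquad
\text{MAE: }\ \eta(w^{2/L}-\delta)=\sum_{k\ge1}kc_{ik}^2\,w^{-2k}.
$$

In particular, the rate in Theorem 4.4(a) is attained. For a single monomial $\kappa x^k$, with $\eta=1$ and $\delta\to0$,

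$$
w_{\rm JEPA}=(\sqrt k\,|\kappa|)^{\frac{L}{(k-1)L+1}},\qquad w_{\rm MAE}=(\sqrt k\,|\kappa|)^{\frac{L}{kL+1}}.
$$

Setting $k=1$ gives the two laws of [1]. Among all these exponents, only that of a linear feature under JEPA is unbounded in $L$. The contrast with MAE persists for general data.

**Theorem 4.7 (MAE does not select).** *The limiting MAE encoder satisfies $|Wx|\ge c|Rx|$ for all $x$ and $L$. If $R$ is invertible, then $c|x|\le|Wx|\le C|x|$.*

## 5 Generative Models

### 5.1 Latent variables on a graph

Fix a directed graph on $\{1,\dots,d\}$ that contains every self-loop, and mark some of its edges as nonlinear. Let $x=As$ and $y=As'$, where $A$ is any invertible matrix and

$$
\mathbb E[s_i'\mid s]=b_i+\sum_{j\to i}B_{ij}s_j+\sum_{j\to i\text{ nonlinear}}Q_{ij}s_j^2 .
$$

Call $j$ a *driver* if a directed path, possibly of length zero, leads from $j$ to a directed cycle containing a nonlinear edge. Self-loops count as cycles.

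**Theorem 5.1.** *For Lebesgue-almost every choice of the coefficients $B_{ij}$ and $Q_{ij}$, the map $m$ is nondegenerate and*
$$\mathcal F=\operatorname{span}\{Ae_j:\ j\text{ is not a driver}\}.$$

Under the condition of Theorem 4.4(b), a deep JEPA therefore keeps exactly the drivers. For almost every choice, $R=ABA^{-1}$ is also invertible, so MAE keeps every variable.

### 5.2 A signal among slow distractors

Let $x=A(s,u)$ and $y=A(s',u')$, with $A$ invertible and $s\in\mathbb R^q$, $q\ge1$. The pair $(s,s')$ is independent of $(u,u')$, and $\mathbb E[u'\mid u]=Bu$. Let $F$ be the regression map of $s'$ on $s$.

**Proposition 5.2.** *For Lebesgue-almost every $F$, and for every nonaffine $F$ when $q=1$, the map $m$ is nondegenerate and primitive. Moreover, $\mathcal F=\mathcal F_1=A(\{0\}\times\mathbb R^{d-q})$.*

Taking $q=d$ shows that **for almost every regression map, depth suppresses no direction at all**. The rank-one limit of the linear theory is thus unstable under generic nonlinear perturbations.

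For an example with distractors, let $s$ have the arcsine law on $[-1,1]$. Let $s'=2s^2-1$ with probability $p>0$, and let $s'$ be a fresh sample otherwise. The signal is uncorrelated with its past, which explains only a fraction $p^2$ of its variance. Let $u'=u$ be a static background of any dimension and variance, as in the failure case of [6]. With $\delta=1/4$ and $\eta=2$, every unit background direction has amplitude at most $2(3/4)^{L/2}$, while $|W_nA(s,u)|\ge c|s|$.

## 6 Related Work

**Theoretical analysis of self-distillation.** The closest work is [1], from which we take the deep linear encoder, the comparison with MAE, and the question of how amplitude depends on depth. Linear predictors are also assumed in the analyses of dynamics in [8], equilibria in [9] and early stability in [11]. Van Assel et al. [12] compare joint embedding with reconstruction through closed-form linear solutions. Arbel, Terver and Ponce [10] allow arbitrary encoders with an optimal regularized linear predictor. They show that stable noncollapsed equilibria span leading canonical correlation subspaces. Our criterion is not a ranking by correlation, and in Section 5.2 it reverses that ranking. A scalar model with a cubic predictor is used in [14] to study collapse. We know of no earlier classification of the features that depth selects under a nonlinear predictor.

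**Feature selection.** The attraction to slow features is documented in [6, 7], and [7] counters it by changing how negatives are sampled. Levy, Lidayan and Goldberg [13] give a predictability-based account of which sets of features a JEPA selects. Section 5.2 is reminiscent of non-Gaussian component analysis [23], although the marginal law of our distractors plays no role.

**Tools.** Conservation of layer imbalance is standard [15, 16], and appears for linear predictors in [8]. Identity (2) is its polynomial version, and resembles the neural feature ansatz [20]. Deriving convergence from imbalance follows [17]. Lemma A.4 is the Kempf–Ness convexity argument [18], applied to deep linear networks in [19]. The space $\mathcal F_1$ is an unobservable subspace in Kalman's sense, and the flag $(\mathcal F_i)$ parallels cascade realizations in nonlinear control [21]. The genericity argument for Theorem 5.1 follows structural control theory [22].

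## 7 Limitations

The encoder is linear, and the predictor is a polynomial kernel machine. We do not treat normalization, weight decay or minibatch noise, and we report no experiments.

The unconditional theorem needs a periodic teacher with long rounds. For stop-gradient and EMA teachers we characterize the possible limits, but prove convergence only in Proposition 3.1.

"Erased" means exponentially attenuated, since $W$ is invertible at every finite depth. The constant $c$ shrinks with the strength of the nonlinearity, so weak loops stand out only at large depth. Our value of $\gamma_0$ is doubly exponentially small in $d$. When $\mathcal F=\mathcal F_1$, part (a) replaces it by a sharp threshold.

Degenerate maps are not classified, and they can behave differently. The map $m(x)=(x_1x_2,\,x_2^2)$ has $\mathcal F=\{0\}$. Yet it has a diagonal equilibrium satisfying (2) with $\eta(w_1^{2/L}-\delta)=1/(2w_2^2)$ and $\eta(w_2^{2/L}-\delta)=5/(2w_2^2)$, in which $w_1$ decays exponentially with depth.

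## 8 Discussion and Future Work

In this model, the bias of a deep JEPA is set by the dependency structure of the data. It arises from three ingredients. The nonlinear predictor makes compression costly. The latent target cancels this cost along feedforward chains. Depth turns the remaining per-layer difference into an exponential one.

The theory predicts that, at large depth, making the predictor nonlinear can reverse the preference between a static background and a noisy nonlinear signal. It also predicts a failure: a useful variable will be discarded if it drives no nonlinear loop. The main open question concerns nonlinear encoders, which may remove a loop's nonlinearity by changing coordinates.

## Appendix A: Proofs

Throughout, put
$$\epsilon=\delta^{L/2},\qquad \delta'=\delta(1+1/L),\qquad \Lambda^2=Kd+K(\|m\|_F+1)^2/\eta .$$

### A.1 Proofs of Theorem 4.2 and Proposition 3.1

**Balance.** With the teacher held fixed, the loss is unchanged by $W^L\mapsto e^{sX}W^L$, $g\mapsto g\circ e^{-sX}$. Differentiate at $s=0$, and use (1) and the symmetry of the $V_k$:

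$$
\langle\dot W^L,XW^L\rangle=\eta^{-1}\sum_{k\ge1}k\,\langle\dot V_k,\,V_k(X\cdot,\cdot,\dots,\cdot)\rangle .
$$

For $X=zz^\top$, this says that $z^\top(W^LW^{L\top}-\Gamma(g)/\eta)z$ is constant. The same argument between adjacent layers shows that $W^aW^{a\top}-W^{a+1\top}W^{a+1}$ is constant. The initial values give

$$
W^aW^{a\top}=W^{a+1\top}W^{a+1}\quad(a<L),\qquad W^LW^{L\top}=\delta I+\Gamma(g)/\eta. \tag{3}
$$

By induction on $a$, $(W^a\cdots W^1)(W^a\cdots W^1)^\top=(W^aW^{a\top})^a$. This proves (2). Since $\Gamma(g)\succeq0$, all singular values of $W$ are at least $\epsilon$.

**Convergence.** The residual $y-m(x)$ is orthogonal to all polynomials of degree at most $K$. Hence $\mathcal L-\mathcal E$ does not depend on the student. Let $e=g\circ W-Tm$ and $h=e\circ W^{-1}$. Then

$$
\|h\|_F\le\epsilon^{-K}\|e\|_F\le\epsilon^{-K}\sqrt{2\mathcal E/\lambda},\qquad \langle\nabla_V\mathcal E,h\rangle=2\mathcal E .
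$$

By Cauchy–Schwarz,
$$\|\nabla_V\mathcal E\|_F^2\ge2\lambda\epsilon^{2K}\mathcal E. \tag{4}$$

For a fixed teacher, $\dot{\mathcal E}\le-\eta\|\nabla_V\mathcal E\|_F^2$, which gives the stated decay. The squared speed of the weights is at most $-\max(1,\eta)\dot{\mathcal E}$. Their path over $[t,t+1]$ therefore has length at most $\sqrt{\max(1,\eta)\mathcal E(t)}$. So the solution exists for all time and converges. ∎

**Proof of Proposition 3.1.** The balance argument gives $w^{2/L}=\delta+(V_1^2+2V_2^2)/\eta$, and the flow is

$$
\dot V_1=\eta w^2\,\mathbb E[x^2]\,(\rho-V_1),\qquad \dot V_2=\eta w^3\,\mathbb E[x^4]\,(\kappa-V_2w).
$$

Since $w\ge\epsilon$, $V_1$ moves monotonically to $\rho$. For fixed $V_1$, the function $V_2\mapsto V_2w$ has slope at least $\epsilon$. It equals $\kappa$ at a unique point $h(V_1)$, which is continuous in $V_1$. The variable $V_2$ moves toward $h(V_1)$ at speed at least $\eta\epsilon^4\mathbb E[x^4]\,|V_2-h(V_1)|$. It therefore stays bounded and tends to $h(\rho)$. Substituting $V_1=\rho$ and $V_2=\kappa/w$ gives the equation. Its left side is increasing in $w$ and its right side is nonincreasing, so the root is unique. ∎

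### A.2 Estimates that are uniform in depth

Call $(W,g)$ *balanced* if it satisfies (2). Write a singular value decomposition as $W=\sum_jw_je_jf_j^\top$, with $w_1\ge\dots\ge w_d$. For a tuple $J=(j_1,\dots,j_k)$, put $V_k[J]=V_k(e_{j_1},\dots,e_{j_k})$, and let $N_j(J)$ count the occurrences of $j$ in $J$. For every $g$, symmetry gives

$$
e_j^\top\Gamma(g)e_j=\sum_{k\ge1}\sum_JN_j(J)\,|V_k[J]|^2. \tag{5}
$$

**Lemma A.1.** *Let $(W,g)$ be balanced, with $g\circ W=Tp$ and $\|p\|_F\le\|m\|_F+1$. If $\|W\|\ge\|T\|$, then $\|W\|\le\Lambda^L$.*

*Proof.* We may assume $w_1\ge1$. By (2), the sum (5) equals $\eta(w_j^{2/L}-\delta)$. We split the sum for $j=1$ into two parts.

Suppose first that $J$ contains $1$ and that $w_j\ge1$ for every $j$ in $J$. Then
$$
|V_k[J]|=\frac{|Tp_k(f_{j_1},\dots,f_{j_k})|}{w_{j_1}\cdots w_{j_k}}\le|p_k(f_{j_1},\dots,f_{j_k})| .
$$
These tuples contribute at most $K\|p\|_F^2$.

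Every other contributing tuple contains some $j$ with $w_j<1$. For each such $j$, (5) gives $\sum_k\sum_{J\ni j}|V_k[J]|^2\le\eta$. These tuples contribute at most $K(d-1)\eta$.

Hence $w_1^{2/L}\le\delta+K(d-1)+K\|p\|_F^2/\eta\le\Lambda^2$. ∎

Fix $c_0\in(0,1]$ with $c_0\sqrt K\,(2\sqrt\eta\,\Lambda+\sqrt K)\le\eta\delta$, and put
$$\theta=c_0L^{-1}\Lambda^{-L}\epsilon^K\le1 .$$

A *chain* is a sequence $(W_n)_{n\ge0}$ with two properties. First, the singular values of $W_0$ lie in $[\epsilon,\Lambda^L]$. Second, for each $n\ge1$ there is a $g_n$ such that $(W_n,g_n)$ is balanced and

$$
g_n\circ W_n=W_{n-1}m^{(n)},\qquad\|m^{(n)}-m\|_F\le\theta .
$$

By (2), Lemma A.1 and induction, the singular values of every $W_n$ in a chain lie in $[\epsilon,\Lambda^L]$.

**Lemma A.2.** *If $\Delta\ge CL\delta^{-KL}$, the periodic teacher produces a chain.*

*Proof.* The singular values of $W_0$ equal $\alpha^L\in[\epsilon,1]$. Suppose the claim holds through round $n-1$. At the start of round $n$, the student computes $W_{n-2}m^{(n-1)}(x)$, or $vO^0W_0x$ if $n=1$. Its excess loss is thus at most $C\Lambda^{2L}$.

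At the end of the round, define $m^{(n)}=W_{n-1}^{-1}(g_n\circ W_n)$. Theorem 4.2 gives
$$
\|m^{(n)}-m\|_F\le C\epsilon^{-1}\Lambda^L\exp(-\eta\lambda\delta^{KL}\Delta)\le\theta/2,
$$
once the constant in the bound on $\Delta$ is large enough. ∎

**Lemma A.3.** *Consider step $n\ge1$ of a chain. Let $V_k^*$ be the coefficients of $g^*=W_{n-1}m\circ W_n^{-1}$, and let $C_1=\max(1,\sqrt{\eta d}\,\Lambda)$.*

*(i) For all $k\ge1$ and $x_1,\dots,x_k$,*
$$|W_{n-1}m_k(x_1,\dots,x_k)|\le C_1\prod_i|W_nx_i|. \tag{6}$$

*(ii) For $x\in\mathbb C^d$ with $|x|\le1$, and $a=|W_nx|$,*
$$\eta a^2(a^{2/L}-\delta')\le|W_{n-1}Rx|^2+\sum_{k\ge2}k\|V_k^*(W_nx,\cdot)\|_F^2. \tag{7}$$
*If $m^{(n)}=m$, then $\delta'$ can be replaced by $\delta$.*

*(iii) Let $\tau,\omega>0$, and suppose each singular value $w_j$ of $W_n$ satisfies $w_j^{2/L}\le\tau$ or $w_j\ge\omega$. Then, for $x$ and $a$ as in (ii),*
$$\eta a^2(a^{2/L}-\delta'-Kd\tau)\le|W_{n-1}Rx|^2+K\sum_{k\ge2}\omega^{2-2k}\|W_{n-1}m_k(x,\cdot)\|_F^2. \tag{8}$$

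*Proof.* We have $\|g_n-g^*\|_F\le\Lambda^L\epsilon^{-K}\theta=c_0/L$. For a unit vector $z$, the map $g\mapsto(z^\top\Gamma(g)z)^{1/2}$ is a seminorm bounded by $\sqrt K\|g\|_F$. Its value at $g_n$ is at most $\sqrt\eta\,\Lambda$. The choice of $c_0$ therefore gives $\|\Gamma(g^*)-\Gamma(g_n)\|\le\eta\delta/L$. With $S=(W_nW_n^\top)^{1/L}$, it follows that

$$\eta(S-\delta'I)\preceq\Gamma(g^*)\preceq\eta S. \tag{9}$$

If $m^{(n)}=m$, then $g^*=g_n$ and the lower bound holds with $\delta$.

(i) By (9), $\|V_k^*\|_F^2\le\operatorname{tr}\Gamma(g^*)\le\eta d\Lambda^2$. Evaluate $V_k^*$ at $(W_nx_1,\dots,W_nx_k)$.

(ii) Let $z=W_nx$ and $M=W_n^\top W_n$. Jensen's inequality and $|x|\le1$ give
$$\bar z^\top Sz=\bar x^\top M^{1+1/L}x\ge(\bar x^\top Mx)^{1+1/L}=a^{2+2/L}.$$
Evaluate the lower bound of (9) at $z$, and note that $V_1^*z=W_{n-1}Rx$.

(iii) Call $j$ *small* if $w_j^{2/L}\le\tau$. Expand
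$$\|V_k^*(z,\cdot)\|_F^2=\sum_{j_2,\dots,j_k}|V_k^*(z,e_{j_2},\dots,e_{j_k})|^2 .$$
Each term is at most $a^2\sum_{j_1}|V_k^*[j_1,\dots,j_k]|^2$. By (5) and (9), the terms with a small index among $j_2,\dots,j_k$ therefore contribute at most
$$Ka^2\sum_{j\text{ small}}e_j^\top\Gamma(g^*)e_j\le Kd\eta\tau a^2$$
to the sum in (7). Every other term is at most $\omega^{2-2k}|W_{n-1}m_k(x,f_{j_2},\dots,f_{j_k})|^2$. Summing proves (8). ∎

### A.3 Proof of Theorem 4.4

By Lemma A.2, it suffices to prove the theorem for an arbitrary chain.

We use adapted norms. Suppose $r$ exceeds the spectral radius of $R$ on an invariant subspace. On that subspace, $|x|_*=\sup_{t\ge0}r^{-t}|R^tx|$ is a norm with
$$|x|\le|x|_*\le C_r|x|,\qquad |Rx|_*\le r|x|_* .$$

**Part (a).** For $\xi$ in $\mathcal F_1$ or its complexification, $m_k(\xi,\cdot)=0$ for all $k\ge2$. The sum in (7) then vanishes.

For the first claim, put $a_n=|W_n\xi|$ and $\beta=|\rho|^2/\eta$. For the second, put $a_n=\max\{|W_n\xi|:\xi\in\mathcal F_1,\ |\xi|_*\le1\}$ and $\beta=r^2/\eta$. In both cases (7) gives
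$$a_n^2(a_n^{2/L}-\delta')\le\beta a_{n-1}^2 .$$

If $a_n^{2/L}>(\delta+\beta)(1+1/L)$, the bracket exceeds $\beta(1+1/L)$. This forces $\beta>0$ and $a_n^2\le a_{n-1}^2/(1+1/L)$. Since $(1+1/L)^{L/2}<2$, induction yields
$$a_n\le\max\{2(\delta+\beta)^{L/2},\ (1+1/L)^{-n/2}\Lambda^L\}.$$
The second term is at most $\delta^{L/2}$ for $n\ge CL^2$.

**Part (b).** Set $\gamma_d=1/(8Kd)$. For $i=d,\dots,1$, define
$$\tau_i=\frac{\gamma_i}{4Kd},\qquad\gamma_{i-1}=\gamma_i\,\tau_i^{K-1}.$$
This defines $\gamma_0$, and $\gamma_0\le\gamma_i/8$ for every $i\ge1$. Choose $r>\varrho$ with $\delta+r^2/\eta<\gamma_0$, and use the adapted norm on $\mathbb R^d$. Let
$$a_{n,i}=\max\{|W_n\xi|:\ \xi\in\mathcal F_i,\ |\xi|_*\le1\}.$$

We show by induction on $i$ that $a_{n,i}^2\le C\gamma_i^L$ for $n\ge CL$. The case $i=0$ is trivial.

For $i\ge1$, apply (8) at a maximizing $\xi$, with $\tau=\tau_i$ and $\omega=\tau_i^{L/2}$. For $k\ge2$, the tensor $m_k(\xi,\cdot)$ takes values in $\mathcal F_{i-1}$. For $n\ge CL$, the last term of (8) is therefore at most
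$$C\tau_i^{-L(K-1)}a_{n-1,i-1}^2\le C\gamma_i^L .$$
Also $\delta'\le\gamma_i/4$, $Kd\tau_i=\gamma_i/4$ and $r^2/\eta\le\gamma_i/8$. Thus
$$a_{n,i}^2\left(a_{n,i}^{2/L}-\frac{\gamma_i}{2}\right)\le\frac{\gamma_i}{8}\,a_{n-1,i}^2+C\gamma_i^L .$$

Either $a_{n,i}^2\le\gamma_i^L$, or the bracket is at least $\gamma_i/2$. In both cases,
$$a_{n,i}^2\le\tfrac14a_{n-1,i}^2+C\gamma_i^L .$$
Since $a_{n,i}\le\Lambda^L$, a further $CL$ rounds complete the induction step. Finally, $\gamma_d\le1/16$ gives $\gamma_d^{L/2}\le4^{-L}$.

**Part (c).** Assume $\mathcal F\ne\mathbb R^d$, since otherwise there is nothing to prove. Let
$$b_n=\min\{|W_nx|:\ |Px|=1\}\ge\epsilon .$$

The vector $Pm_k(R^tx,\dots,R^tx)$ is a continuous function of $Px$ alone. Nondegeneracy and compactness of the unit sphere of $\mathcal F^\perp$ give an integer $D_0$ and a $\nu>0$ with the following property. Whenever $|Px|=1$, there are $t<D_0$ and $k\ge2$ for which this vector has norm at least $\nu$.

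Let $n\ge D_0$, let $x$ attain $b_n$, and choose $t$ and $k$ for this $x$. Applying the linear case of (6) $t$ times gives $|W_{n-t}R^tx|\le C_1^tb_n$. One more application, in degree $k$, gives

$$\nu\,b_{n-t-1}\le|W_{n-t-1}m_k(R^tx,\dots,R^tx)|\le C_1^{1+tk}\,b_n^k .$$

Put $\beta_n=\min(b_n,1)$. Since $k\ge2$, there is a constant $C_2\ge1$ such that
$$\min_{1\le j\le D_0}\beta_{n-j}\le C_2\beta_n^2 .$$
Hence $\ell_n=\max\{0,-\log(C_2\beta_n)\}$ satisfies $\ell_n\le\frac12\max_{1\le j\le D_0}\ell_{n-j}$. Every $\ell_n$ is at most $\log(1/\epsilon)$, so
$$\ell_n\le2^{-\lfloor n/D_0\rfloor}\,\tfrac L2\log(1/\delta).$$
For $n\ge C\log(L+1)$ we obtain $\ell_n\le1$, and therefore $b_n\ge1/(eC_2)$.

**Part (d).** Given (b) and (c), it remains to prove $\|W_n\|\le C$. Let $q=d-\dim\mathcal F$. The case $q=0$ follows from (b). Bounded depths are covered by $\|W_n\|\le\Lambda^L$. So assume $q\ge1$ and $L\ge L_0$, for a large constant $L_0$.

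The proofs of (b) and (c) apply from some round $n_1\le CL$ on. Let $\omega_n$ be the $q$-th largest singular value of $W_n$. By the min–max principle, for $n\ge n_1$ we have $\omega_n\ge c$, and the last $d-q$ singular values are at most $C\gamma_d^{L/2}\le(2\gamma_d)^{L/2}$. Thus (8) applies with $\tau=2\gamma_d=1/(4Kd)$ and $\omega=\omega_n$.

Let $a_n=\max_{|x|_*\le1}|W_nx|$. If $a_n\ge1$, the bracket in (8) is at least $1/2$, and so
$$a_n^2\le a_{n-1}^2\Big(\tfrac14+C\sum_{k\ge2}\omega_n^{2-2k}\Big).$$
This has two consequences for $n\ge n_1$, with a large constant $\omega_*$:

$$a_n\le\max(1,Ca_{n-1})\ \text{ always},\qquad a_n\le\max(1,a_{n-1}/\sqrt2)\ \text{ if }\omega_n\ge\omega_*. \tag{10}$$

Now suppose $\omega_n<\omega_*$ and $n\ge n_1+D$, where $D$ comes from primitivity. By the min–max principle, some unit $x\in\mathcal F^\perp$ has $|W_nx|<\omega_*$. Define finite lists of vectors by $X_0=(x)$, with $X_{t+1}$ listing all $m_k(x_1,\dots,x_k)$ for $k\ge1$ and $x_i\in X_t$. The list $X_D$ spans $E_D(x)$. By (6) and induction on $t$, $|W_{n-D}x'|\le C$ for every $x'\in X_D$.

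The list $PX_D$ spans $\mathcal F^\perp$ and depends continuously on $x$. By compactness, the matrix it forms has its $q$-th singular value bounded below, uniformly over unit $x\in\mathcal F^\perp$. So every unit vector is a combination of $X_D$ with bounded coefficients, plus a bounded element of $\mathcal F$. Together with (b), this gives $a_{n-D}\le C$. Applying the first bound of (10) $D$ times gives $a_n\le C$.

In all cases, then, $a_n\le\max(C,a_{n-1}/\sqrt2)$ for $n\ge n_1+D$. Since $a_n\le\Lambda^L$, we have $a_n\le C$ after a further $CL$ rounds. ∎

### A.4 Proofs of Theorems 4.6 and 4.7

Suppose $(W,g)$ is balanced and $g\circ W=Tm$. Evaluating (2) at $Wx$ shows that $M=W^\top W$ solves

$$\eta\,x^\top(M^{1+1/L}-\delta M)x=\sum_{k\ge1}k\,\|Tm_k(x,M^{-1/2}\cdot,\dots,M^{-1/2}\cdot)\|_F^2\quad\text{for all }x. \tag{11}$$

This equation depends on $T$ only through $T^\top T$.

**Lemma A.4.** *Equation (11) has at most one positive definite solution.*

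*Proof.* A solution $M$ yields a state satisfying (3), namely $W^a=M^{1/(2L)}$ and $g=Tm\circ M^{-1/2}$. The state of a second solution has the form $(G_aW^aG_{a-1}^{-1},\ g\circ G_L^{-1})$, with $G_a$ invertible and $G_0=I$. Removing the left orthogonal polar factor of each $G_a$ preserves both (3) and $W^\top W$. So we may take $G_a=e^{X_a}$, with $X_a$ symmetric and $X_0=0$. Define

$$\Psi(s)=\sum_a\|e^{sX_a}W^ae^{-sX_{a-1}}\|_F^2+\eta^{-1}\|g\circ e^{-sX_L}\|_F^2-2\delta s\operatorname{tr}X_L .$$

In terms of the state at parameter $s$,

$$\tfrac12\Psi'(s)=\sum_{a<L}\operatorname{tr}\!\big[X_a(W^aW^{a\top}-W^{a+1\top}W^{a+1})\big]+\operatorname{tr}\!\big[X_L(W^LW^{L\top}-\Gamma/\eta-\delta I)\big].$$

This vanishes at $s=0$ and $s=1$. In eigenbases of the $X_a$, each squared norm in $\Psi$ is a nonnegative combination of exponentials of $s$, and so is convex. Each must therefore have zero second derivative on $[0,1]$. At $s=0$ this gives $X_aW^a=W^aX_{a-1}$. Induction from $X_0=0$ gives $X_a=0$ for all $a$. ∎

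**Proof of Theorem 4.6.** If $T^\top T=\operatorname{diag}(t_i^2)$, then (11) is solved by $\operatorname{diag}(w_i^2)$, where $w_i$ is the unique positive root of
$$\eta(w^{2/L}-\delta)=t_i^2\sum_{k\ge1}kc_{ik}^2w^{-2k}.$$
By Theorem 4.2 and Lemma A.4, this is the solution that the flow reaches. Taking $t_i=1$ gives the MAE law.

For JEPA, induction from $W_0^\top W_0=\alpha^{2L}I$ shows that every $W_n^\top W_n$ is diagonal. Let $\sigma$ be the common value of the two sides above. Implicit differentiation gives
$$0\le\frac{d\log w}{d\log t_i}\le\frac{\sigma}{(\sigma+\eta\delta)/L+\sigma}\le\frac L{L+1}.$$
Each round is thus a contraction in $\log w$. Its unique fixed point $t_i=w$ solves the JEPA equation. ∎

**Proof of Theorem 4.7.** By Theorem 4.2, the pair $(W_0,W_1)=(I,W)$ is one step of a chain, with $m^{(1)}=m$. The linear case of (6) gives $|Rx|\le C_1|Wx|$.

If $R$ is invertible, then $\|W^{-1}\|\le C$, so the right side of (7) is at most $C$. At a top singular vector, $\eta\|W\|^2(\|W\|^{2/L}-\delta)\le C$. Hence $\|W\|^2\le\max\{1,\,C/(\eta(1-\delta))\}$. ∎

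### A.5 Proof of Corollary 4.5

**Finite samples.** The flow depends only on the moments of $x$ up to degree $2K$ and the cross moments of $y$ with monomials up to degree $K$. All these monomials have finite variance, and $\theta^{-1}\le C^L$. By Chebyshev's inequality, with probability at least $1-p$, all empirical moments lie within $c\theta$ of their means, for a small constant $c$.

On this event, the empirical distribution has lower bound $\lambda/2$ in place of $\lambda$, and its regression map $\hat m$ satisfies $\|\hat m-m\|_F\le\theta/2$. The proof of Lemma A.2 gives $\|m^{(n)}-\hat m\|_F\le\theta/2$. The run is therefore a chain for $m$.

**Other teachers.** If the weights converge, then the teacher converges to the limiting encoder $W$. The velocities converge as well, so their limit is zero. By (4), the limit satisfies $g\circ W=Wm$. It is balanced, and Lemma A.1 with $T=W$ gives $\|W\|\le\Lambda^L$. The constant sequence $W_n=W$ is therefore a chain.

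For existence, consider the map sending $T^\top T$ to the solution of (11). By Theorem 4.2 and Lemmas A.1 and A.4, it is well defined and maps the compact convex set $\{\epsilon^2I\preceq M\preceq\Lambda^{2L}I\}$ into itself. Its graph is closed, so it is continuous. Brouwer's theorem gives a fixed point $M$. The state $W^a=M^{1/(2L)}$, $g=Wm\circ W^{-1}$ is then a balanced equilibrium. ∎

## Appendix B: Generative Models

A linear change of coordinates carries each $\mathcal F_i$ along and preserves both conditions of Definition 4.3. So we take $A=I$. Both proofs use the following observation.

**Lemma B.1.** *Let $Z\subseteq\mathcal F$ be a subspace. Suppose that for every $x\notin Z$ there are $t\ge0$ and $k\ge2$ with $m_k(R^tx,\dots,R^tx)\notin Z$. Then $\mathcal F=Z$ and $m$ is nondegenerate.*

*Proof.* If $\mathcal F_{i-1}\subseteq Z$ and $x\in\mathcal F_i$, then all these vectors lie in $Z$, so $x\in Z$. By induction $\mathcal F\subseteq Z$. The hypothesis is then the definition of nondegeneracy. ∎

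### B.1 Proof of Theorem 5.1

Here $R=B$ and $m_2(x,x')=Q(x\odot x')$, where $\odot$ is the entrywise product. Let $Z$ be the span of the non-drivers.

**The non-drivers lie in $\mathcal F$.** No edge leads from a non-driver to a driver. Order the strongly connected components of the non-drivers so that edges lead only to the same or an earlier component. A nonlinear edge must lead to a strictly earlier one, since otherwise it would lie on a cycle. By induction, the span of the first $i$ components lies in $\mathcal F_i$. Hence $Z\subseteq\mathcal F$.

**The drivers.** Let $B'$ and $Q'$ be the blocks of $B$ and $Q$ indexed by the drivers. By Lemma B.1, it suffices to show that for every $s\ne0$ some $Q'(B'^ts\odot B'^ts)$ is nonzero.

Let $\Omega$ be the set of drivers with a nonlinear edge to a driver. Every driver has a path to $\Omega$ through drivers. Consider two properties of $B'$, whose complex eigenvalues we denote by $\mu_a$:

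1. The products $\mu_a\mu_b$, for $a\le b$, are distinct.
2. No eigenvector vanishes on all of $\Omega$.

Each fails on an algebraic set. For the first, this set is cut out by a discriminant. The second fails exactly when the linear map $s\mapsto((B'^ts)|_\Omega)_{t<d}$ is not injective. So both hold almost everywhere, provided they hold for one choice of coefficients.

To find one, put distinct primes on the diagonal, weight $1$ on the edges of a shortest-path forest directed toward $\Omega$, and $0$ elsewhere. The matrix is triangular after reordering, so the first property holds. The eigenvector for node $a$ is supported on the forest path from $a$ to $\Omega$. Moving to the next node $j$ on this path multiplies its entry by $1/(\mu_a-\mu_j)$. So the second property holds.

Fix $B'$ with both properties, and let $(\xi_a)$ be an eigenbasis. By the second property, $Q'(\xi_a\odot\xi_a)\ne0$ for all $a$, for almost every $Q'$. Write $s=\sum_as_a\xi_a$. Then

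$$Q'(B'^ts\odot B'^ts)=\sum_{a,b}(\mu_a\mu_b)^t\,s_as_b\,Q'(\xi_a\odot\xi_b).$$

If this vanishes for all $t\ge0$, the first property and the Vandermonde determinant give $s_a^2\,Q'(\xi_a\odot\xi_a)=0$ for every $a$. Hence $s=0$. Fubini's theorem completes the proof. ∎

### B.2 Proof of Proposition 5.2

By independence, the residuals $s'-F(s)$ and $u'-Bu$ are orthogonal to every monomial in $(s,u)$ of degree at most $K$. Thus $m(s,u)=(F(s),Bu)$, and $Z=\{0\}\times\mathbb R^{d-q}$ lies in $\mathcal F_1$.

If $q=1$ and $F$ is nonaffine, Lemma B.1 applies with $t=0$, and primitivity is immediate.

Let $q\ge2$. Almost every $F_1$ is invertible, so we may use $F_1$ and $H=F_1^{-1}F_2$ as coordinates. Call a subspace $E\subseteq\mathbb R^q$ *closed* if $H(E,E)\subseteq E$. When $\dim E=j$, this imposes $(q-j)j(j+1)/2$ independent linear conditions on $H$. The Grassmannian has dimension $j(q-j)$. So the pairs $(E,H)$ with $E$ closed form a manifold whose dimension is that of the space of all $H$, minus $(q-j)j(j-1)/2$.

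By Sard's theorem and compactness of the Grassmannian, almost every $H$ has no closed subspace of dimension $2\le j<q$, and only finitely many closed lines. For such an $H$, almost every $F_1$ maps no closed line onto a closed line.

For $s\ne0$, form the spaces $E_t=E_t(s)$ using $F$ in place of $m$. They satisfy
$$E_{t+1}\supseteq F_1\big(E_t+\operatorname{span}H(E_t,E_t)\big).$$
The dimension therefore never falls, and it rises unless $E_t$ is closed. Since $E_0$ and $E_1$ cannot both be closed lines, $\dim E_2\ge2$, and hence $E_q=\mathbb R^q$.

If $F_k(F_1^ts,\dots,F_1^ts)$ vanished for all $t\ge0$ and $k\ge2$, every $E_t$ would be a line, a contradiction. Lemma B.1 now gives $\mathcal F=\mathcal F_1=Z$ and nondegeneracy. The identity $E_q=\mathbb R^q$ gives primitivity. ∎
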